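# Few Deletions, Many Bases: The Complexity of Auditing Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability of a least-squares coefficient is the least amount of data that must be removed to drive it to zero. For $n$ samples and $d$ covariates, Moitra and Rohatgi computed fractional stability in time $n^{O(d^3)}$, ruled out exact algorithms with time $n^{o(d)}$ under the Exponential Time Hypothesis, and gave additive approximations under anti-concentration assumptions. This left open the order of the exponent and the cost of approximation on arbitrary data. We answer both questions.

For every fixed $d\ge2$ and $\delta>0$, we approximate stability within a factor $1+\varepsilon$ in time $n^{d-1+\delta}$, up to factors polynomial in $1/\varepsilon$ and the bit length. The exponent $d-1$ is optimal unless affine degeneracy testing can be sped up. When $d$ is unbounded, it is NP-hard even to distinguish stability at most $n^{\gamma}$ from stability at least $n-n^{\gamma}$. We also reduce the exponent of exact computation from $O(d^3)$ to $2d+1$.

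## 1 Introduction

An empirical conclusion often rests on the sign of one regression coefficient. Broderick, Giordano and Meager (2020) proposed auditing such a conclusion by asking how many samples must be deleted to overturn it. Influence-function heuristics sometimes find a small set that does so, but their failure proves nothing. Certifying stability requires control over every way of deleting a few samples.

Moitra and Rohatgi (2023) gave algorithms with guarantees for a version in which samples can be deleted fractionally. Their exact algorithm has an exponent cubic in the dimension, while their lower bound has a linear one. Their faster algorithms assume anti-concentration and make an additive error proportional to $n$, which can exceed the stability of a fragile regression many times over. How much time does an audit of an arbitrary dataset take, and how much is saved by accepting an approximate answer?

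Our contributions are the following.

1. We give a deterministic $(1+\varepsilon)$-approximation whose dependence on $n$ is $n^{d-1+\delta}$, for any $\delta>0$. It needs no distributional assumption (Theorem 4).
2. We show that any constant-factor approximation with a smaller exponent would improve the exponent of affine degeneracy testing. The same holds for additive error $0.49n$ (Theorem 5 and Corollary 6).
3. We prove that distinguishing stability at most $n^\gamma$ from stability at least $n-n^\gamma$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $n^{o(d)}$ (Corollary 6).
4. We compute fractional stability exactly with exponent $2d+1$, matching the order of the known lower bound (Theorem 7).

The lower bounds are conditional on the stated hypotheses. They also apply when only whole samples can be deleted. The algorithms apply to that version with an extra additive error of $d$.

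**Illustrative Example.** Fit a line to points $(t,y)$ and audit its slope. Under any weighting, the fitted slope is a convex combination of the slopes through pairs of points.

Take $(0,0)$, $(0.5,0.4)$ and $(1,1)$, and multiply their rows in the regression by a large number. Add the points $(t,t)$ for $t=2,\dots,n-2$. Every pairwise slope is positive, so the conclusion survives until only one sample remains.

Now move the second point to $(0.01,-0.09)$, which keeps it $0.1$ below the diagonal. The fitted slope is about $1.05$. The first two points have slope $-9$, but they are so close that this pair gets almost no weight in the combination. Deleting the single point $(1,1)$ makes that pair dominant and reverses the sign.

Thus one nearly singular pair separates extreme stability from extreme fragility. With $d$ covariates, an auditor must detect a nearly singular $d$-tuple.

### 1.1 Related Work

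Earlier results fall into two groups. On the negative side, Moitra and Rohatgi (2023) show that exact fractional auditing has no $n^{o(d)}$ algorithm under ETH. Our lower bounds hold for approximation and start from degeneracy testing. That problem is NP-complete in unbounded dimension (Khachiyan, 1995). For $N$ points in fixed dimension $p\ge2$, it can be solved in time $O(N^p)$ (Edelsbrunner, O'Rourke and Seidel, 1986). This is optimal for algorithms that use only orientation tests (Erickson and Seidel, 1995), and we know of no algorithm with a smaller exponent.

On the positive side, Moitra and Rohatgi give an exact $n^{O(d^3)}$ algorithm. They also obtain additive error $O(\varepsilon n)+1$ with exponent $d+O(1)$ under an anti-concentration assumption, and faster under a stronger assumption. Freund and Hopkins (2023) study integer programming, spectral certificates and exact algorithms for special designs. Rubinstein and Hopkins (2025) give scalable certificates that are tight under distributional assumptions.

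We use three ideas of Moitra and Rohatgi: fixing the fitted vector to obtain a linear program, grouping residuals on a geometric scale, and taking weight times residual as a variable. The new step in our approximation algorithm solves each resulting program without scanning the data. It uses range sums in $d-1$ dimensions.

The representation of weighted least squares as a convex combination of basic solutions goes back to Jacobi; see Ben-Tal and Teboulle (1990) and Forsgren (1996). In work on bandits, Banerjee and Gopalan (2023) use it to test a convex condition under all weightings by testing the basic solutions. Proposition 1 applies that test to a halfspace.

## 2 Problem Statement and Results

We first describe the structure of optimal deletions, and then treat approximate and exact auditing.

### 2.1 Stability and Basic Solutions

**Problem Statement.** The input consists of samples $(x_i,y_i)\in\mathbb Z^d\times\mathbb Z$ for $i\in[n]$, with entries at most $2^L$ in absolute value and $L\ge1$. We assume that $d\ge2$ and that the matrix $X$ with rows $x_i^\top$ has rank $d$. An intercept counts as a covariate. For $w\in[0,1]^n$, let

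$$\mathrm{OLS}(w)=\arg\min_{\beta\in\mathbb R^d}\sum_i w_i\,(y_i-\langle x_i,\beta\rangle)^2 ,$$

and let $\hat\beta$ be the solution for $w=\mathbf 1$.

**Definition 1 (Stability).** The fractional stability is

$$\sigma=\inf\Big\{\sum_i(1-w_i):\ w\in[0,1]^n,\ \beta_1=0\text{ for some }\beta\in\mathrm{OLS}(w)\Big\}.$$

The integral stability $\sigma_{\rm int}$ is the least number of zeros in a vector $w\in\{0,1\}^n$ such that some $\beta\in\mathrm{OLS}(w)$ has $\beta_1\hat\beta_1\le0$.

Both quantities vanish if $\hat\beta_1=0$.

**Definition 2 (Basic Solution).** A *basis* is a set $S$ of $d$ samples with $\det X_S\ne0$. Its *basic solution* is $\beta^S=X_S^{-1}y_S$.

If the support of $w$ contains a basis, then $\mathrm{OLS}(w)$ is the single point

$$\beta(w)=\frac{\sum_S w^S\det(X_S)^2\,\beta^S}{\sum_S w^S\det(X_S)^2},\qquad w^S=\prod_{i\in S}w_i , \tag{1}$$

where the sums run over bases (Forsgren, 1996). This follows from Cramer's rule and the Cauchy–Binet formula.

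**Proposition 1.** Suppose that every set of $d$ samples is a basis, and that every basic solution has a positive first coordinate. Then $\sigma\ge n-d+1$.

*Proof.* If $w$ has at least $d$ positive entries, then (1) gives $\beta_1(w)>0$. Hence every $w$ admitted by Definition 1 has $\sum_iw_i\le d-1$. ∎

**Structure of Optimal Deletions.** For $\lambda\in\mathbb R^{d-1}$, define

$$r_i(\lambda)=y_i-\langle x_i,(0,\lambda)\rangle,\qquad g_i(\lambda)=r_i(\lambda)\,x_i .$$

**Definition 3 (Overturning Pair).** A pair $(\lambda,v)\in\mathbb R^{d-1}\times[0,1]^n$ is *overturning* if

$$\sum_i(1-v_i)\,g_i(\lambda)=0. \tag{2}$$

Its *cost* is $\sum_iv_i$.

These are the normal equations for $\beta=(0,\lambda)$ and $w=\mathbf 1-v$. So $\sigma$ is the infimum of the costs of overturning pairs.

**Lemma 2.** For $u\in\mathbb R^d$ and $\eta\in\mathbb R$, put

$$\varphi_i(\eta)=\sum_{l=0}^d(i\eta)^l,\qquad p_i(\lambda,u,\eta)=\langle g_i(\lambda),u\rangle-\varphi_i(\eta).$$

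For every $\lambda$, there are $u$, $\eta$ and a cheapest solution $v\in[0,1]^n$ of (2) with two properties:

- At most $d$ of the numbers $p_i(\lambda,u,\eta)$ vanish.
- We have $v_i=1$ when $p_i>0$, and $v_i=0$ when $p_i<0$.

*Proof.* Fix $\lambda$. The solutions of (2) in $[0,1]^n$ form a polytope containing $\mathbf 1$. It has finitely many vertices, and $\varphi_i(0)=1$. So for all small $\eta>0$, a vertex minimizing $\sum_i\varphi_i(\eta)v_i$ also minimizes $\sum_iv_i$.

For each set of $d+1$ indices, fix a nonzero vector $\mu$ supported on it with $\sum_i\mu_ig_i(\lambda)=0$. The polynomial

$$\sum_i\mu_i\varphi_i(\eta)=\sum_{l=0}^d\eta^l\sum_i\mu_i\,i^l$$

is nonzero, because Vandermonde matrices are invertible. Choose a small $\eta>0$ that is a root of none of these polynomials, and let $v$ be a minimizing vertex.

By linear programming duality, there is a $u$ such that $v$ minimizes $-\sum_ip_iv_i$ over $[0,1]^n$. This gives the second property. If $d+1$ of the $p_i$ vanished, their vector $\mu$ would satisfy $\sum_i\mu_i\varphi_i(\eta)=0$, contrary to the choice of $\eta$. ∎

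**Proposition 3.** $\sigma\le\sigma_{\rm int}\le\sigma+d$.

*Proof.* We may assume $\hat\beta_1>0$.

For the first inequality, let $w$ attain $\sigma_{\rm int}$ and put $w_t=(1-t)\mathbf 1+tw$. If $\beta_1(w_t)=0$ for some $t<1$, we are done. Otherwise $\beta_1(w_t)>0$ on $[0,1)$, by continuity. By (1), the vectors $\beta(w_t)$ are bounded. A limit point as $t\to1$ belongs to $\mathrm{OLS}(w)$ and has a nonnegative first coordinate. The convex set $\mathrm{OLS}(w)$ also contains a point with a nonpositive first coordinate, so it contains one with $\beta_1=0$.

For the second inequality, take an overturning pair whose cost is arbitrarily close to $\sigma$. By Lemma 2, we may assume that $w=\mathbf 1-v$ has at most $d$ fractional entries. It suffices to round these entries so that some solution has $\beta_1\le0$. Let $E=\mathrm{span}\{x_i:w_i>0\}$.

If $e_1\notin E$, round up. Solutions can then be translated along $E^\perp$, which makes their first coordinate arbitrary.

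If $e_1\in E$, then $\beta_1$ depends only on the projection of $\beta$ onto $E$. Apply (1) inside $E$ to write $\beta_1(w)=f(w)/h(w)$, with $f$ and $h$ multilinear. Round the entries independently to get $W\in\{0,1\}^n$ with mean $w$. Then $\mathbb Ef(W)=f(w)=0$ and $\mathbb Eh(W)>0$. Also $h(W)=0$ implies $f(W)=0$. Hence some outcome has $h(W)>0$ and $f(W)\le0$. ∎

### 2.2 Approximate Auditing

**Theorem 4 (Approximation, Proof in Appendix A).** Fix $d\ge2$ and $\delta>0$. Given a dataset and $\varepsilon\in(0,1]$, a deterministic algorithm returns $\hat\sigma$ with

$$\sigma\le\hat\sigma\le(1+\varepsilon)\sigma$$

in time $O\big(n^{d-1+\delta}(L/\varepsilon)^{d+O(1)}\big)$. The leading constant depends only on $d$ and $\delta$.

**Remark.** For simple regression with an intercept, the dependence on $n$ is almost linear. The relative guarantee holds however small $\sigma$ is.

**Lower Bounds.** Call a list of $N\ge d$ vectors in $\mathbb Z^d$ *degenerate* if some $d$ of them are linearly dependent.

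**Theorem 5 (Gap Reduction, Proof in Appendix B).** Let $a_1,\dots,a_N\in\mathbb Z^d$ have entries at most $2^L$ in absolute value, where $N\ge d\ge2$. Let $n\ge N+d$. In time $n\cdot\mathrm{poly}(d,L,\log n)$, one can construct a dataset with $n$ samples, rank $d$ and bit length $O(d^5(L+\log n))$ such that:

- if the list is degenerate, then $\sigma\le\sigma_{\rm int}\le N$;
- otherwise, $\sigma_{\rm int}\ge\sigma\ge n-d+1$.

**Corollary 6.** Fix $\gamma\in(0,1/2)$. The following statements hold for both $\sigma$ and $\sigma_{\rm int}$.

(a) It is NP-hard to distinguish stability at most $n^\gamma$ from stability at least $n-n^\gamma$.

(b) Under ETH, this cannot be done in time $n^{o(d)}\mathrm{poly}(L)$.

(c) Fix $d\ge3$ and $\delta\in(0,1)$. Suppose that stability at most $\gamma n$ can be distinguished from stability at least $(1-\gamma)n$ in time $n^{d-1-\delta}\mathrm{poly}(L)$. Then one can decide in time $N^{d-1-\delta}\mathrm{poly}(L,\log N)$ whether $N$ points of $\mathbb Z^{d-1}$ include $d$ on a common hyperplane.

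*Proof.* For (a), apply Theorem 5 with $n=(2N)^{\lceil1/\gamma\rceil}$, so that $d\le N\le n^\gamma$. Degeneracy is NP-complete (Khachiyan, 1995).

For (b), recall that $d$-SUM asks whether a set of $N$ integers has $d$ distinct elements summing to zero. Under ETH it has no $N^{o(d)}$ algorithm, even for integers of $O(d\log N)$ bits (Pătraşcu and Williams, 2010). Following Erickson (1999), map each integer $t$ to $(1,t,\dots,t^{d-2},t^d)$. The determinant of $d$ such vectors is

$$\Big(\sum_it_i\Big)\prod_{i<j}(t_j-t_i).$$

So the list is degenerate exactly when the $d$-SUM instance has a solution. Now use the same $n$ as in (a).

For (c), append a coordinate $1$ to every point, and apply Theorem 5 with $n=\lceil1/\gamma\rceil N$. ∎

**Remark (Certificates).** Unless NP = coNP, there is no system of short, efficiently checkable certificates that proves $\sigma>n^\gamma$ for every dataset with $\sigma\ge n-n^\gamma$. Such a system would put nondegeneracy in NP.

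### 2.3 Exact Auditing

**Theorem 7 (Exact Computation).** The value $\sigma$ can be computed as a real algebraic number in time $d^{O(d)}\,n^{2d+1}\,\mathrm{poly}(L,\log n)$.

*Proof.* The polynomials $p_1,\dots,p_n$ of Lemma 2 have $2d$ variables, degree at most $d$, and coefficients of $O(L+d\log n)$ bits. By Lemma 13(a), they realize at most $d^{O(d)}n^{2d}$ sign vectors, which can be listed within the stated time.

For each sign vector with at most $d$ zeros, let $A$ be its set of positive indices and $F$ its set of zeros. Consider the system

$$\sum_{i\notin A}g_i(\lambda)=\sum_{i\in F}v_i\,g_i(\lambda),\qquad 0\le v_i\le1\ \ (i\in F),\qquad \theta=|A|+\sum_{i\in F}v_i . \tag{3}$$

It can be formed in one pass over the data. It has at most $2d$ variables and $O(d)$ constraints of degree at most two. By Lemma 13(b), the infimum of $\theta$ over its solutions can be found in time $d^{O(d)}\mathrm{poly}(L,\log n)$. Return the least of these infima.

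Every solution of (3) extends to an overturning pair of cost $\theta$, by setting $v_i=1$ on $A$ and $v_i=0$ outside $A\cup F$. Conversely, Lemma 2 shows that for every $\lambda$, a cheapest $v$ solves one of the listed systems. The returned value is therefore $\sigma$. ∎

## 3 Conclusion

Under ETH, the exponent of fractional auditing is $\Theta(d)$, whether one asks for the exact answer or a very crude one. In each fixed dimension, the exponent of approximate auditing is $d-1$, provided the exponent of affine degeneracy testing cannot be improved. Under the same hypothesis, the exponent of exact auditing lies between $d-1$ and $2d+1$; we do not determine it more precisely.

Our hard datasets have rows of very different magnitudes. They are therefore consistent with the success of faster auditors under distributional assumptions, and they show that some restriction on the data is needed for such guarantees.

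## References

- D. Banerjee and A. Gopalan. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
- S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *J. Symbolic Comput.*, 2010.
- A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 1990.
- T. Broderick, R. Giordano and R. Meager. An automatic finite-sample robustness metric: When can dropping a little data make a big difference? arXiv:2011.14999, 2020.
- B. Chazelle, M. Sharir and E. Welzl. Quasi-optimal upper bounds for simplex range searching and new zone theorems. *Algorithmica*, 1992.
- K. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.
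- H. Edelsbrunner, J. O'Rourke and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.*, 1986.
- J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 1999.
- J. Erickson and R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.*, 1995.
- A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. *SIAM J. Matrix Anal. Appl.*, 1996.
- D. Freund and S. B. Hopkins. Towards practical robustness auditing for linear regression. arXiv:2307.16315, 2023.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity*, 1995.
- J. Matoušek. Cutting hyperplane arrangements. *Discrete Comput. Geom.*, 1991.
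- A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023. arXiv:2205.14284.
- M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
- I. Rubinstein and S. B. Hopkins. Robustness auditing for linear regression: To singularity and beyond. *ICLR*, 2025.

## Appendix A: Description of the Algorithm and Proof of Theorem 4

Constants in this appendix may depend on $d$ and $\delta$. If $\hat\beta_1=0$, the algorithm returns $0$, so assume otherwise. We prove the factor $(1+\varepsilon)^2$. Running the algorithm with $\varepsilon/3$ then gives the theorem.

Define the affine functions

$$m_i(\lambda)=\|x_i\|_\infty\, r_i(\lambda),$$

so that $|m_i(\lambda)|=\|g_i(\lambda)\|_\infty$.

### A.1 A Well-Scaled Solution

**Lemma 8.** There is an integer $B=O(L+\log n+\log(1/\varepsilon))$, depending only on $d,L,n,\varepsilon$, with the following property. Some overturning pair $(\lambda,v)$ has cost at most $(1+\varepsilon)\sigma$, satisfies $\|\lambda\|_\infty\le2^B$, and has $|m_i(\lambda)|\ge2^{-B}$ whenever $v_i>0$.

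*Proof.* We first bound $\sigma$ from below. Let $X'$ be $X$ with its first column replaced by $y$, and put

$$f(w)=\det\big(X^\top\mathrm{diag}(w)X'\big)=\sum_{|S|=d}w^S\det(X_S)\det(X'_S).$$

The number $f(\mathbf 1)=\det(X^\top X)\hat\beta_1$ is a nonzero integer. For an overturning pair, (2) puts $(1,-\lambda)$ in the kernel of $X^\top\mathrm{diag}(\mathbf 1-v)X'$. Hence $f(\mathbf 1-v)=0$. Since $|1-(\mathbf 1-v)^S|\le\sum_iv_i$, we obtain

$$1\le n^d\,(d!\,2^{dL})^2\sum_iv_i .$$

Thus $\sigma\ge2^{-O(L+\log n)}$. There is therefore a rational $\theta_0\in(\sigma,(1+\varepsilon)\sigma]$ with $O(L+\log n+\log(1/\varepsilon))$ bits.

By Lemma 2, some system (3) with $|F|\le d$ has a solution with $\theta<\theta_0$. Let $I$ be the set of indices whose residual is nonzero at this solution. Introduce one more variable $\xi$, and add the constraints

$$\theta<\theta_0,\qquad \xi\,r_i(\lambda)^2\ge1\ \ (i\in I),\qquad r_i(\lambda)=0\ \ (i\notin I).$$

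The enlarged system is feasible. It has at most $2d+1$ variables and $n+O(d)$ constraints of degree at most three. Lemma 13(c) gives a solution of norm at most $2^B$, with $B$ as stated. At this solution, $|r_i(\lambda)|\ge2^{-B}$ for $i\in I$.

Finally, reset $v_i$ to zero whenever $g_i(\lambda)=0$. This preserves (2) and does not raise the cost. Every index that still has $v_i>0$ lies in $I$ and has $\|x_i\|_\infty\ge1$. ∎

### A.2 Reduction to Low-Dimensional Polytopes

Let $\Omega=[-2^B,2^B]^{d-1}$. Choose rates $\kappa_0>\kappa_1>\dots>\kappa_J>0$ such that

$$\kappa_0=2^{B+1},\qquad \kappa_j\le(1+\varepsilon)\kappa_{j+1},\qquad \kappa_J|m_i|<1\text{ on }\Omega\text{ for all }i.$$

We may take $B\ge L+\log n+\log(1/\varepsilon)$. Consecutive binary floating-point numbers with $\lceil\log_2(1/\varepsilon)\rceil+1$ significant bits then serve as rates. They give $J=O(B/\varepsilon)$ and have a common denominator $2^{O(B)}$.

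Cut $\Omega$ by all hyperplanes $\kappa_jm_i(\lambda)=\pm1$ for which $m_i$ is nonconstant. By Lemma 14(a), we obtain $O((nJ)^{d-1})$ full-dimensional closed simplices that cover $\Omega$ and whose interiors avoid these hyperplanes. Their vertices have $O(B)$ bits.

Fix such a simplex $\Delta$, with centroid $\lambda^\circ$. For $s\in\{\pm1\}$ and $0\le j<J$, say that sample $i$ has *class* $(s,j)$ if

$$1/\kappa_j\le s\,m_i(\lambda^\circ)<1/\kappa_{j+1}. \tag{4}$$

The corresponding weak inequalities hold throughout $\Delta$. A sample with no class has $|m_i|\le2^{-B-1}$ throughout $\Delta$.

For a sample of class $(s,j)$, define

$$\pi_i(\lambda)=s\kappa_jm_i(\lambda),\qquad \zeta_i=\frac{s\,x_i}{\kappa_j\|x_i\|_\infty}.$$

On $\Delta$ these satisfy

$$1\le\pi_i(\lambda)\le1+\varepsilon,\qquad g_i(\lambda)=\pi_i(\lambda)\,\zeta_i . \tag{5}$$

We charge $\pi_i(\lambda)$ instead of $1$ for deleting sample $i$, and never delete a sample with no class. In the variables $t_i=v_i\pi_i(\lambda)$, the problem becomes linear. Put $G(\lambda)=\sum_{i=1}^ng_i(\lambda)$ and define the polytope

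$$K_\Delta=\Big\{\Big(G(\lambda)-\sum_it_i\zeta_i,\ \sum_it_i\Big):\ \lambda\in\Delta,\ \ 0\le t_i\le\pi_i(\lambda)\Big\}\subset\mathbb R^{d+1},$$

where $i$ runs over the samples that have a class. Let

$$\sigma_\Delta=\min\{\theta:(0,\theta)\in K_\Delta\},$$

with $\sigma_\Delta=\infty$ if there is no such $\theta$.

**Lemma 9.** $\sigma\le\min_\Delta\sigma_\Delta\le(1+\varepsilon)^2\sigma$.

*Proof.* Suppose $(\lambda,t)$ represents $(0,\theta)\in K_\Delta$. Set $v_i=t_i/\pi_i(\lambda)$ for samples with a class, and $v_i=0$ for the others. By (5), the pair $(\lambda,v)$ is overturning and has cost at most $\theta$. This proves the first inequality.

For the second, take the pair from Lemma 8 and a simplex $\Delta$ containing its $\lambda$. Every sample with $v_i>0$ has a class, since $|m_i(\lambda)|\ge2^{-B}$. The choice $t_i=v_i\pi_i(\lambda)$ gives a point $(0,\theta)\in K_\Delta$ with $\theta\le(1+\varepsilon)\sum_iv_i$. ∎

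### A.3 Optimizing Without Scanning the Data

Writing out the program for every $\Delta$ would cost another factor of $n$. We avoid this with one data structure shared by all the simplices.

**Lemma 10.** After preprocessing in time $Jn^{d-1+\delta}\mathrm{poly}(B)$, a rational linear functional can be maximized over any $K_\Delta$ in time $J\cdot\mathrm{poly}(B,b)$, where $b$ is the bit length of the functional. Moreover, the vertices of $K_\Delta$ have $O(B)$ bits.

*Proof.* Write the functional as $(u,\tau)\in\mathbb R^d\times\mathbb R$. The coefficient of $t_i$ is $\tau-\langle u,\zeta_i\rangle$, which does not depend on $\lambda\in\Delta$. Let $A$ be the set of samples for which this coefficient is positive. It is optimal to take $t_i=\pi_i(\lambda)$ on $A$ and $t_i=0$ elsewhere.

The objective is then affine in $\lambda$. So the maximum is attained at a point

$$\Big(G(\lambda)-\sum_{i\in A}g_i(\lambda),\ \sum_{i\in A}\pi_i(\lambda)\Big),\qquad\lambda\text{ a vertex of }\Delta. \tag{6}$$

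In particular, every vertex of $K_\Delta$ has this form. The functions $g_i$ and $m_i$ have integer coefficients, and the rates have a common denominator. Hence these points have $O(B)$ bits.

It remains to sum the coefficients of $g_i$ and $m_i$ over the members of $A$ in each class. Give every nonzero $x_i$ a *type* $e\in\{\pm e_1,\dots,\pm e_d\}$ such that $\|x_i\|_\infty=\langle e,x_i\rangle$. A sample of class $(s,j)$ and type $e$ belongs to $A$ exactly when

$$\langle z,x_i\rangle>0,\qquad\text{where }z=\tau\kappa_j\,e-s\,u. \tag{7}$$

This condition is homogeneous in $z$, which saves one dimension. If $z=0$, no sample qualifies. Otherwise, rescale $z$ onto a facet of $[-1,1]^d$, and identify the affine hull of that facet with $\mathbb R^{d-1}$.

Fix the class, the type and the facet. Each sample of that type now determines three halfspaces in $\mathbb R^{d-1}$. Two come from (4) and are tested at $\lambda^\circ$. The third comes from (7) and is tested at the rescaled $z$. None of these halfspaces depends on $\Delta$ or on the functional.

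For each of the $O(J)$ choices of class, type and facet, build the structure of Lemma 16. Use the coefficient vectors of $g_i$ and $m_i$ as weights. Then $O(J)$ queries give the sums in (6), and we compare the $d$ vertices of $\Delta$. ∎

> **Algorithm 1: Approximate audit**
>
> 1. If $\hat\beta_1=0$, return $0$.
> 2. Compute $B$, the rates and the simplices $\Delta$.
> 3. Build the data structures of Lemma 10.
> 4. For each $\Delta$, compute $\sigma_\Delta$ by Lemma 15, using Lemma 10 as the oracle.
> 5. Return $\min_\Delta\sigma_\Delta$.

*Proof of Theorem 4.* Correctness is Lemma 9. By Lemmas 10 and 15, each simplex takes time $J\cdot\mathrm{poly}(B)$. The total time is

$$\big((nJ)^{d-1}J+Jn^{d-1+\delta}\big)\,\mathrm{poly}(B).$$

Substitute $J=O(B/\varepsilon)$ and $B=O(L+\log n+\log(1/\varepsilon))$. Using $\delta/2$ in Lemma 10 absorbs the powers of $\log n$. ∎

## Appendix B: Proof of Theorem 5

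The dataset has $N$ heavy samples, which are small perturbations of the input vectors, and $n-N$ light samples in general position. We first audit a linear combination $\langle c,\beta\rangle$, and change coordinates at the end.

### B.1 Generic Vectors

Let $T=(d\,2^Ln)^{2d^2}$. For $j\in[n-N]$ and $i\in[N]$, define

$$b_j=\big(1,\,jT,\,\dots,\,(jT)^{d-1}\big),\qquad c=b_1,\qquad z_i=\sum_{l=0}^{d-1}(iT)^l .$$

We use the following fact. If the absolute values of the coefficients of a nonzero integer polynomial sum to less than $T$, then the polynomial does not vanish at $T$. Indeed, its leading term exceeds the sum of the others in absolute value.

Call $C\subseteq[N]$ a *short circuit* if $|C|\le d$ and $(a_i)_{i\in C}$ is minimally dependent. The list is degenerate exactly when a short circuit exists.

**Lemma 11.**

(a) Suppose $(a_i)_{i\in I}$ is independent, $I'\subseteq[n-N]$, and $|I|+|I'|=d$. Then these vectors together with $(b_j)_{j\in I'}$ are independent.

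(b) Let $C$ be a short circuit, with nonzero dependency $\sum_{i\in C}\mu_ia_i=0$. Then $\sum_{i\in C}\mu_iz_i\ne0$ and $c\notin\mathrm{span}\{a_i:i\in C\}$.

*Proof.* (a) Regard the determinant as a polynomial in $T$, and number the columns $0,\dots,d-1$. Let $A_I$ be the matrix with rows $a_i$ for $i\in I$. Laplace expansion along the rows $b_j$ gives

$$\sum_{|E|=|I'|}\pm\,T^{\sum_{l\in E}l}\ \det(j^l)_{j\in I',\,l\in E}\ \det(A_{I,E^c}).$$

Each generalized Vandermonde determinant $\det(j^l)$ is nonzero, by Descartes' rule of signs. The last factor is nonzero exactly when $E^c$ is a column basis of $A_I$. Give column $l$ the weight $l$. Since the weights are distinct, the column basis of minimum weight is unique. So the highest power of $T$ occurs in just one nonzero term, and the polynomial is nonzero. The absolute values of its coefficients sum to at most $d!\,(2^Ln^d)^d<T$.

(b) By Cramer's rule, we may take $\mu$ integral with entries at most $d!\,2^{dL}$ in absolute value. We have

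$$\sum_{i\in C}\mu_iz_i=\sum_{l=0}^{d-1}T^l\sum_{i\in C}\mu_i\,i^l .$$

Since $|C|\le d$, the Vandermonde determinant shows that this polynomial in $T$ is nonzero. The absolute values of its coefficients sum to at most $d^2\,d!\,2^{dL}n^d<T$.

For the last claim, apply (a) with $I$ equal to $C$ minus one element, and with $1\in I'$. ∎

### B.2 The Basic Solutions

Set

$$H=(nT)^{2d},\qquad U=d!\,(2H)^d,\qquad V=2dHU+1,\qquad Q=4V,\qquad M=n^dUQ^d .$$

The number $H$ bounds every $z_i$ and all entries of $a_i$, $b_j$ and $z_ic$ in absolute value. The *preliminary dataset* consists of

$$\text{heavy samples }\Big(a_i+\frac{z_i}{Q}\,c,\ -z_i\Big)\quad(i\in[N]),\qquad\text{light samples }(b_j,\,0)\quad(j\in[n-N]).$$

Every $d\times d$ minor of its features has absolute value at most $U$ and is an integer multiple of $Q^{-d}$. Call a set of $d$ samples *regular* if the vectors $a_i$ of its heavy members are independent.

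**Lemma 12.** The preliminary dataset has the following properties.

(a) Every regular set $S$ is a basis, and $|\langle c,\beta^S\rangle|<V$.

(b) Every short circuit $C$ extends to a basis by adding light samples. Every basis $S\supseteq C$ has $\langle c,\beta^S\rangle=-Q$.

*Proof.* (a) The determinant of $S$ is an integer polynomial in $1/Q$. Its constant term is nonzero by Lemma 11(a). The absolute values of its coefficients sum to at most $U$. Since $Q\ge2U$, the determinant has absolute value at least $1/2$. By Cramer's rule, $\|\beta^S\|_\infty\le2U$. Hence $|\langle c,\beta^S\rangle|\le2dHU<V$.

(b) Suppose $\sum_{i\in C}\nu_i(a_i+z_ic/Q)=0$. Since $c$ is outside the span of these $a_i$, we have both $\sum_i\nu_iz_i=0$ and $\sum_i\nu_ia_i=0$. The second equation makes $\nu$ a multiple of $\mu$. The first then forces $\nu=0$, by Lemma 11(b). So the heavy features in $C$ are independent. The light features span $\mathbb R^d$, and therefore extend them to a basis.

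For a basis $S\supseteq C$, multiply the interpolation equations of $C$ by $\mu_i$ and add them. This gives

$$\frac{\sum_i\mu_iz_i}{Q}\,\langle c,\beta^S\rangle=-\sum_i\mu_iz_i .$$

The sum is nonzero, so $\langle c,\beta^S\rangle=-Q$. ∎

### B.3 The Final Dataset

Apply three transformations in order.

1. Add $V$ times the first feature to every label. This adds $Ve_1$ to every basic solution. Since $c_1=1$, it adds $V$ to $\langle c,\beta^S\rangle$.
2. Multiply the features and label of each heavy sample by $M$. The data become integral, and the basic solutions do not change.
3. Replace every feature vector $x$ by $Px$, where $P=I-(c-e_1)e_1^\top$. This integer matrix has determinant $1$ and satisfies $Pc=e_1$. The old and new coefficients are related by $\beta=P^\top\beta'$, so $\beta'_1=\langle c,\beta\rangle$.

The final dataset has rank $d$, and its entries have $O(d^5(L+\log n))$ bits. Each sample can be computed in time $\mathrm{poly}(d,L,\log n)$. By Lemma 12, its basic solutions satisfy

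$$0<\beta_1^S<2V\ \text{ if $S$ is regular},\qquad\beta_1^S=-3V\ \text{ if $S$ contains a short circuit}. \tag{8}$$

**The nondegenerate case.** Every set of $d$ samples is regular. Propositions 1 and 3 give $\sigma_{\rm int}\ge\sigma\ge n-d+1$.

**The degenerate case.** Let $C$ be a short circuit. Keep the light samples and the heavy samples in $C$. Among these samples, every basis either contains $C$ or is regular.

By Lemma 12(b), some such basis contains $C$. Its squared determinant is at least $M^{2|C|}Q^{-2d}$. The squared determinants of the regular bases sum to at most $n^dM^{2|C|-2}U^2$, which is no larger by the choice of $M$. So bases containing $C$ carry at least half of the weight in (1). By (8), the fitted first coefficient is at most

$$\tfrac12(-3V)+\tfrac12(2V)<0 .$$

If we keep only the light samples, the fitted first coefficient is $V>0$. Each of these two selections deletes at most $N$ samples, and one of them has $\beta_1\hat\beta_1\le0$. Hence $\sigma\le\sigma_{\rm int}\le N$. ∎

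## Appendix C: Technical Lemmas

**Lemma 13 (Real Algebraic Geometry).** Consider $s$ integer polynomials in $k$ variables, with degree at most $D\ge2$ and coefficients of at most $b$ bits. Let $Z$ be a set defined by a conjunction of equations and inequalities in these polynomials.

(a) The polynomials realize at most $s^kD^{O(k)}$ sign vectors. These can be listed in time $s^{k+1}D^{O(k)}\mathrm{poly}(b,\log s)$ (Basu, Pollack and Roy, 2006, Chapter 13).

(b) In time $(sD)^{O(k)}\mathrm{poly}(b)$, one can decide whether $Z$ is empty and compute the infimum of a coordinate over $Z$. Two such infima can be compared within the same bound. This follows from quantifier elimination with one block and one free variable (Basu, Pollack and Roy, 2006, Chapter 14).

(c) If $Z$ is nonempty, it contains a point of norm at most $2^{(b+\log s)D^{O(k)}}$ (Basu and Roy, 2010).

**Lemma 14 (Arrangements and Cuttings).** Fix $p\ge1$, and consider $h$ hyperplanes in $\mathbb R^p$.

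(a) The bounded cells of their arrangement can be triangulated into $O(h^p)$ simplices, using only vertices of the arrangement. This takes $O(h^p+h\log h)$ arithmetic operations (Edelsbrunner, O'Rourke and Seidel, 1986; Clarkson, 1988).

(b) For each constant $r\ge2$, one can partition $\mathbb R^p$ into $O((r\log r)^p)$ relatively open, possibly unbounded simplices, each crossed by at most $h/r$ hyperplanes. A hyperplane *crosses* a simplex if it meets the simplex without containing it. The partition is the canonical triangulation of an arrangement of $O(r\log r)$ of the hyperplanes. It can be found deterministically in $O_r(h)$ operations (Matoušek, 1991).

**Lemma 15 (Optimization from an Oracle; Grötschel, Lovász and Schrijver, 1988, Theorem 6.4.9).** Let $K\subset\mathbb R^k$ be a polytope whose vertices have at most $b$ bits, given by an exact linear optimization oracle. One can minimize a coordinate over the intersection of $K$ with a coordinate axis, or report that the intersection is empty. This takes $\mathrm{poly}(k,b)$ time and oracle calls.

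This form follows by applying the equivalence of optimization and separation twice, first to $K$ and then to the intersection.

The last lemma is the standard multilevel range-searching construction; see Chazelle, Sharir and Welzl (1992). We prove the version we use.

**Lemma 16 (Range Sums).** Fix $p,k\ge1$ and $\delta>0$. Suppose each of $n$ items has a weight vector of fixed dimension and $k$ halfspaces in $\mathbb R^p$, which may be open, closed or trivial. A query consists of points $q_1,\dots,q_k$. It asks for the total weight of the items whose $l$-th halfspace contains $q_l$ for every $l$.

After $O(n^{p+\delta})$ operations of preprocessing, each query takes $O(\log^kn)$ operations. All numbers have bit length polynomial in $\log n$ and the input bit length.

*Proof.* For $k=0$, store the total weight. For a bounded number of items, store the list. Otherwise, apply Lemma 14(b) to the boundaries of the first halfspaces. For each simplex, build two structures:

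- one with $k-1$ conditions, for the items whose first halfspace contains the simplex;
- one with $k$ conditions, for the at most $n/r$ items whose first boundary crosses it.

Every other item fails the first condition throughout that simplex. A query locates $q_1$ and adds the two recursive answers.

The preprocessing and query costs satisfy

$$P_k(n)\le C_p(r\log r)^p\big(P_k(n/r)+P_{k-1}(n)\big)+O_r(n),$$

$$Q_k(n)\le Q_k(n/r)+Q_{k-1}(n)+O_r(1).$$

Choose $r$ so that $C_p(r\log r)^p\le r^{p+\delta}/2$. Induction gives $P_k(n)=O(n^{p+\delta})$ and $Q_k(n)=O(\log^kn)$. Each partition is built directly from input hyperplanes, so bit lengths do not grow with the depth of the recursion. ∎
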